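# Optimization with set relations: Dual attainment and a finite Blaschke–Kakutani theorem

Claude

*Autonomous unpublished manuscript*

In conjugate duality for convex set-valued maps, the dual optimal value is an intersection of sets indexed by multipliers. We study when finitely many matrix multipliers suffice. Consider $n$ variables, $m\ge1$ linear equations, $2\le p\le n-m+1$ criteria, and an objective whose scalarizations are smooth, grow superlinearly and have positive definite Hessians. Finitely many multipliers suffice for all such equations and all linear perturbations of the objective if and only if the objective is a fixed set translated by a linear map and one quadratic term. We also prove, without smoothness assumptions, a Blaschke–Kakutani theorem for $k$ projections. Let a closed convex set contain the origin in its interior. Up to a nowhere dense set of proper central sections of a fixed dimension $p\ge2$, a section is an intersection of $k$ projections exactly when the nearby boundary is covered by $k$ quadric or cylindrical shapes. For strictly convex bodies a global version holds if $k\le p$, and this bound is sharp.

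Keywords: set-valued optimization; set relations; duality; dual attainment; characterization of ellipsoids

Mathematics Subject Classification 2020: 90C29; 90C46; 52A20; 46C15

## 1 Introduction

Löhne [11] carried Fenchel duality over to functions whose values are closed convex sets, ordered by inclusion. Let $X=\mathbb R^n$, $U=\mathbb R^m$ and $Y=\mathbb R^p$. Let $f:X\rightrightarrows Y$ and $g:U\rightrightarrows Y$ have convex graphs and closed values. For linear maps $A:X\to U$ and $T:U\to Y$ put

$$P:=\operatorname{cl}\bigcup_{x}\big(f(x)+g(Ax)\big),\qquad d(T):=\operatorname{cl}\Big(\bigcup_x\big(f(x)-TAx\big)+\bigcup_u\big(g(u)+Tu\big)\Big).\tag{1}$$

One always has $P\subseteq d(T)$. If $0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f)$, then $P$ is the intersection of the sets $d(T)$, and the multipliers $T=c\,(u^*)^T$ with a suitable fixed $c$ are enough [11, Theorem 4.3].

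Fenchel's scalar theorem also says that the dual optimum is attained. This part has no counterpart in [11]. Later work obtains attainment by letting a solution be a set of dual variables, see Heyde and Löhne [8] and Hamel and Löhne [6]. The dual variables used include half-space valued maps [5], matrices [7] and convex processes [4]. Linear vector problems have finite solutions [12]. For nonlinear problems the question is whether finitely many multipliers can still certify the whole optimal value. Accordingly, we call $T_1,\dots,T_k$ a *finite dual solution* if

$$P=d(T_1)\cap\dots\cap d(T_k).$$

We admit all matrices, so our necessary conditions apply in particular to the multipliers of [11].

One nonlinear class with finite dual solutions is classical. With one strictly convex quadratic criterion and otherwise linear ones, the Lagrange multiplier depends linearly on the weights. This underlies the parametric method of Markowitz [13]. Our first main result is a converse (Theorems 4.2 and 4.3). Among the smooth objectives defined in Section 2, and for $2\le p\le n-m+1$, only

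$$f(x)=f(0)+Nx+\tfrac12\langle Qx,x\rangle\,c$$

has finite dual solutions for all systems of $m\ge1$ independent linear equations and all linear perturbations of the objective.

Geometrically, $P$ is a section of a convex set and $d(T)$ is a projection of it. The theorem of Blaschke [1] and Kakutani [10] characterizes centered ellipsoids as the convex bodies whose proper central sections of a fixed dimension at least two are all projections. The closest earlier result is the local version of Ivanov, Mamaev and Nordskova [9]. It states that if the sections in a connected open family are projections, then on their union the body agrees with a cylinder or with a sublevel set of a quadratic form. These theorems concern a single projection. Our second main result (Theorems 5.3 and 5.4) treats any finite number of projections. Outside a meagre set of sections, it identifies the least number needed with the least number of quadric and cylindrical shapes near the section. Here a projection controls only an unknown part of a section, and this part changes with the section.

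As in the known proofs for one projection, the underlying tool is a version of the fundamental theorem of projective geometry. We derive the version we need from pencils of lines and a functional equation, an idea from web geometry [2].

Section 2 relates finite dual solutions to scalar multipliers, and Section 3 contains the projective lemma. The two main results are proved in Sections 4 and 5. Section 6 gives examples which show the role of the hypotheses.

We use the notation of Rockafellar [14]. A *plane* is a two-dimensional linear subspace, a *flat* is an affine subspace, and balls are open. We write $a\parallel b$ if $a$ and $b$ are nonzero and span the same line. Our exceptional sets are small in the sense of Baire category, and we make no claim about their measure. Throughout, $m\ge1$ and $p\ge2$.

## 2 The structure of finite dual solutions

Let $K\subseteq Y$ be a pointed closed convex cone, $\Lambda:=-\operatorname{int}K^\circ$, and $\mathcal C_K$ the family of nonempty closed convex sets with recession cone $K$. We use two facts from [11, Lemma 3.1, formula (4), Lemma 4.1]. Every $w\in\Lambda$ is bounded below on each $C\in\mathcal C_K$, and $C$ is the intersection of the corresponding supporting half-spaces. Conversely, if every $w\in\Lambda$ is bounded below on a nonempty closed convex set, then its recession cone lies in $K$.

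For $f:X\to\mathcal C_K$ with convex graph put

$$h(x,w):=\min\{\langle w,y\rangle\mid y\in f(x)\},\qquad (x,w)\in X\times\Lambda .$$

We call $f$ *regular* if each $h(\cdot,w)$ is differentiable, strictly convex and cofinite, that is, of superlinear growth. Then $H:=\nabla_xh$ is continuous by [14, Theorem 25.7], and each $H(\cdot,w)$ is a bijection of $X$ by [14, Theorem 26.6]. We denote the inverse by $\chi(\cdot,w)$. By invariance of domain, $(x,w)\mapsto(H(x,w),w)$ is a homeomorphism of $X\times\Lambda$. The map $\chi$ is therefore continuous, and it is constant on rays. A regular $f$ is called *smooth* if $H$ is continuously differentiable and $D_xH$ is everywhere positive definite.

Let $f$ be regular and $m<n$. Let $\Theta$ be the space of all *data* $\theta=(M,A,b)$, where $M:X\to Y$ is linear, $A:X\to U$ is linear and surjective, and $b\in U$. We minimize $f(x)+Mx$ subject to $Ax=b$. Then (1) becomes

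$$P=\operatorname{cl}\bigcup_{Ax=b}\big(f(x)+Mx\big),\qquad d(T)=\operatorname{cl}\bigcup_{x\in X}\big(f(x)+Mx+T(b-Ax)\big).$$

For $w\in\Lambda$, the scalarized problem has a unique minimizer $x_\theta(w)$ and a unique multiplier $\lambda_\theta(w)$. They are determined by

$$H(x,w)+M^Tw=A^T\lambda,\qquad Ax=b.\tag{2}$$

They are continuous in $(\theta,w)$, again by invariance of domain. For smooth $f$ they are continuously differentiable by the implicit function theorem. Scalar duality gives

$$\inf_{y\in d(T)}\langle w,y\rangle=\inf_{y\in P}\langle w,y\rangle\iff T^Tw=\lambda_\theta(w).\tag{3}$$

We call $T_1,\dots,T_k$ a *complete system* if $\lambda_\theta(w)\in\{T_1^Tw,\dots,T_k^Tw\}$ for every $w\in\Lambda$. This is finite attainment of the supremum after the embedding by support functions of [11, Section 3]. That embedding need not preserve suprema, so we compare the two notions.

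**Proposition 2.1** *Let $f$ be regular and $m<n$.*

(i) *Every complete system is a finite dual solution.*

(ii) *If $f$ is smooth and $p\le n-m+1$, then for a residual set of data every finite dual solution is a complete system.*

**Proof.** (i) We have $P+K\subseteq P$, and every $w\in\Lambda$ is bounded below on $P$. Hence $P\in\mathcal C_K$. By (3), each of the half-spaces describing $P$ contains some $d(T_i)$.

(ii) Fix $w\in\Lambda$ and let $\Pi$ be the orthogonal projection onto $\ker A$. Differentiating (2), we find

$$\ker x_\theta'(w)=\ker\Pi\big(D_wH(x_\theta(w),w)+M^T\big).$$

This kernel contains $w$. Changes of $M$ which preserve $M^Tw$ do not affect $x_\theta(w)$. Since $p-1\le n-m$, an arbitrarily small change of this kind makes the kernel equal to $\mathbb Rw$. Hence the kernel is $\mathbb Rw$ for a dense open set of data. For a residual set of data, this holds at every $w$ in a fixed countable dense subset of $\Lambda$.

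Take such data, such a $w$, and a finite dual solution. Let $x=x_\theta(w)$ and let $y$ minimize $w$ over $f(x)+Mx$. Then $y\in\operatorname{bd}P$, so $y\in\operatorname{bd}d(T_i)$ for some $i$. Thus $y$ minimizes some $w'\ne0$ over $d(T_i)$, and hence over $P$. It follows that $x_\theta(w+tw')=x$ for small $t>0$, whence $w'\in\mathbb Rw$. The multiple is positive, because $P+K\subseteq P$ and regularity forces $K\neq\{0\}$. By (3), $T_i^Tw=\lambda_\theta(w)$. Continuity extends the covering condition to all of $\Lambda$. □

## 3 Maps which take planes into planes

The map in the next lemma need not be injective or differentiable, and its behavior is prescribed only on a small family of planes. We repeatedly use an elementary fact: two linear maps of rank at least two, whose values are linearly dependent at each point of a nonempty open set, are proportional.

**Lemma 3.1** *Let $V,W$ be Euclidean spaces with $\dim V\ge\dim W=r\ge3$. Let $G\subseteq V\setminus\{0\}$ be a nonempty open cone and $R\subseteq G$ a cone of full measure in $G$. Let $\xi:R\to W\setminus\{0\}$ be continuous and constant on rays. Assume:*

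(a) *$\xi(R\cap G')$ spans $W$ for every ball $G'\subseteq G$;*

(b) *there is a nonempty open set $\mathcal L$ of planes meeting $G$ such that $\dim\operatorname{span}\xi(R\cap\ell)\le2$ for all $\ell\in\mathcal L$;*

(c) *$\dim V=r$ or $R=G$.*

*Then there are a linear surjection $B:V\to W$ and a ball $G_0\subseteq G$ such that $\xi(v)\parallel Bv$ on $R\cap G_0$.*

**Proof.** *First let $\dim V=r$.* Choose balls $G',G''\subseteq G$ such that $\operatorname{span}\{v,e\}\in\mathcal L$ for all $v\in G'$ and $e\in G''$. By (a) we can successively choose $e_1,\dots,e_r\in R\cap G''$ so that the $e_j$ and the $\xi(e_j)$ are bases of $V$ and $W$. Denote the coordinates in these bases by $v^j$ and $\xi^j$. Using (a) and continuity, shrink $G'$ until every $v^j$ and every $\xi^j(v)$ has constant sign there and is bounded away from zero and infinity.

Put $u_{jk}:=\log|\xi^j/\xi^k|$. If $v$ and $v+te_i$ belong to $R\cap G'$, then by (b) their images are proportional modulo $\xi(e_i)$. Moreover, $u_{jk}$ is constant on rays. Hence, in the sense of distributions on $G'$,

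$$\partial_iu_{jk}=0\quad(i\ne j,k),\qquad v^j\partial_ju_{jk}+v^k\partial_ku_{jk}=0.\tag{4}$$

Since $u_{jk}-u_{jl}=u_{lk}$, the first identity shows that $s_j:=v^j\partial_ju_{jk}$ does not depend on $k\ne j$. The second says that $s_j=s_k=:s$. Given $i$, choose distinct $j,k\ne i$. Then $\partial_is=v^j\partial_j\partial_iu_{jk}=0$. So $s$ is a constant, and $u_{jk}-s\log|v^j/v^k|$ is almost everywhere constant. By continuity there are $\alpha_j\neq0$ with

$$\xi(v)\parallel\sum_{j=1}^r\alpha_j|v^j|^s\,\xi(e_j)\qquad(v\in R\cap G').$$

By Fubini's theorem we can choose $v\in G'$ and $e\in G''$ so that $v+te\in R$ for almost all small $t$, and so that the numbers $\beta_j:=e^j/v^j$, $j=1,2,3$, are distinct. By (b), the three functions $(1+\beta_jt)^s$ are linearly dependent. Their Wronskian at zero is

$$s^2(s-1)(\beta_2-\beta_1)(\beta_3-\beta_1)(\beta_3-\beta_2).$$

Condition (a) excludes $s=0$. Thus $s=1$, which gives the assertion.

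*Now let $R=G$.* If an $r$-dimensional subspace $V'$ meets a ball in $G$, it has a basis in that ball. By (a), an arbitrarily small perturbation of this basis has independent images, and independence persists under further small perturbations. Using countably many balls, we see that the restriction of $\xi$ to $V'$ satisfies (a) for a residual set of subspaces $V'$. Condition (b) holds on the nonempty open set of those $V'$ which contain a member of $\mathcal L$.

For each $V'$ with both properties, the first part gives a rational ball $G_0\subseteq G$ meeting $V'$, an integer $j$, and an isomorphism $B_{V'}:V'\to W$ such that

$$\|B_{V'}\|,\ \|B_{V'}^{-1}\|\le j,\qquad \xi(v)\parallel B_{V'}v\quad(v\in G_0\cap V').$$

For fixed $G_0$ and $j$, the existence of such an isomorphism is a closed condition among the subspaces meeting $G_0$. By Baire's theorem it holds, for one $G_0$, on a nonempty open set $\mathcal V$ of such subspaces.

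Fix $V_0\in\mathcal V$ and independent vectors $v_0,v_1,e_0\in V_0\cap G_0$. For $v$ near $v_1$ and $e$ near $e_0$, some $V'\in\mathcal V$ contains $v_0,v,e$. Rescale $B_{V'}$ so that $B_{V'}v_0=\xi(v_0)$, and put $\beta(v):=B_{V'}v$. This does not depend on $V'$, since any two of these isomorphisms are proportional on $\operatorname{span}\{v_0,v\}$.

Near $v_1$, the map $\beta$ is affine in every direction $e$ near $e_0$. Taking a basis of such directions shows that $\beta$ is a polynomial near $v_1$. Its second derivative vanishes on an open set of directions, so it is affine. It is also homogeneous, hence it agrees with a linear map $B$. By (a), $B$ is surjective. □

We next determine which of these maps come from gradients.

**Lemma 3.2** (i) *Let $\varphi$ be differentiable on a ball, with gradients not all on one affine line. If $\ell(x)\nabla\varphi(x)=Cx+e$, where $\ell$ is affine and has no zero in the ball, then $\ell$ is constant.*

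(ii) *Let $\gamma$ be a gauge on $\mathbb R^r$, $r\ge3$, which is positive and differentiable on a ball. If $\nabla\gamma(z)\parallel Bz$ there, with $B$ invertible, then $\gamma^2$ agrees on that ball with a positive definite quadratic form.*

**Proof.** (i) Put $a:=\nabla\ell$. Differentiation gives $\ell\,\nabla^2\varphi+\nabla\varphi\,a^T=C$. Hence $\nabla\varphi\,a^T-a\,\nabla\varphi^T$ is constant. If $a\ne0$, all differences of gradients would be multiples of $a$.

(ii) Write $B=Q+J$ with $Q$ symmetric and $J$ skew-symmetric. Euler's identity gives $\nabla\log\gamma=Bz/\langle Qz,z\rangle$. Thus $Jz/\langle Qz,z\rangle$ is a gradient, and the symmetry of its derivative means

$$\langle Qz,z\rangle J=Jz\,(Qz)^T-Qz\,(Jz)^T.$$

If $J\neq0$, its range is the plane spanned by $Jz$ and $Qz$. This plane would contain $Bz$ for all $z$ in the ball, which is impossible. So $J=0$ and $\gamma^2$ is a multiple of $\langle Bz,z\rangle$. This form is convex and nondegenerate. □

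## 4 Dual attainment

In this section $f$ is regular and $m<n$. A *quadratic model* is a map

$$F(x,w)=\langle w,c\rangle\,Qx+N^Tw,$$

where $Q$ is symmetric and positive definite, $c\in Y\setminus\{0\}$, and $N:X\to Y$ is linear. A *piece* is a nonempty open subset of $X\times\Lambda$ on which $H$ agrees with a model. Different models have disjoint pieces, so only countably many models have pieces at all.

For a model $F$ define a multiplier $T_F(\theta)$ by

$$T_F(\theta)^Tw:=(AQ^{-1}A^T)^{-1}\big(\langle w,c\rangle\,b+AQ^{-1}(N+M)^Tw\big).\tag{5}$$

Multiplying (2) by $AQ^{-1}$ shows that $\lambda_\theta(w)=T_F(\theta)^Tw$ whenever $H$ and $F$ agree at $(x_\theta(w),w)$.

The rational map $T_F$ determines $F$. Indeed, suppose that $T_F=T_{F'}$. Given $x$ and $w\ne0$, choose data with $b=Ax$ and $M^Tw=-F'(x,w)$. Then $T_{F'}(\theta)^Tw=0$, and (5) yields $AQ^{-1}(F(x,w)-F'(x,w))=0$. As $A$ is arbitrary, $F=F'$.

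Define $\Phi:\Theta\times\Lambda\to X\times\Lambda$ by $\Phi(\theta,w):=(x_\theta(w),w)$. This map is continuous. It is also open and surjective, since (2) can be solved for $b$ and $M^Tw$ while $A$ and $\lambda$ are kept fixed. For $k\ge1$ we compare two sets of data:

- $\mathcal D_k$ consists of the data which have a complete system of at most $k$ multipliers.
- $\mathcal Q_k$ consists of the data which have a neighborhood $\mathcal U$ and $k$ models such that, at each point of $\Phi(\mathcal U\times\Lambda)$, the map $H$ agrees with one of these models.

**Lemma 4.1** *Let $\mathcal U\subseteq\mathcal D_k$ be open in $\Theta$.*

(i) *Every nonempty open set $O\subseteq\Phi(\mathcal U\times\Lambda)$ contains a piece.*

(ii) *For each $\theta\in\mathcal U$, the pieces meeting $\Phi(\{\theta\}\times\Lambda)$ belong to at most $k$ models.*

**Proof.** (i) Choose a nonempty open $\mathcal U_0\subseteq\mathcal U$ and a ball $\Lambda_0\subseteq\Lambda$ with $\Phi(\mathcal U_0\times\Lambda_0)\subseteq O$. For each $\theta\in\mathcal U_0$, the map $\lambda_\theta$ agrees with a linear map on some rational ball in $\Lambda_0$. For a fixed ball this is a closed condition on $\theta$. By Baire's theorem we may shrink both sets so that $\lambda_\theta$ is linear on $\Lambda_0$ for all $\theta\in\mathcal U_0$. By (2), the map

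$$w\mapsto H(x_\theta(w),w)\tag{6}$$

is then linear on the cone generated by $\Lambda_0$.

Fix independent $w_0,w_1\in\Lambda_0$ and $\theta\in\mathcal U_0$, and put $x_i:=x_\theta(w_i)$. We may assume $x_0\neq x_1$. Otherwise keep $M^Tw_0$ and change $M^Tw_1$ by a small vector outside the range of $A^T$, which is possible since $m<n$.

Let $(x_i',w_i')$ be sufficiently close to $(x_i,w_i)$ for $i=0,1$. There are pairs $(A',b')$ near $(A,b)$ with $A'x_0'=A'x_1'=b'$. For each such pair there is $M'$ near $M$ with

$$H(x_i',w_i')+M'^Tw_i'=A'^T\lambda_\theta(w_i),\qquad i=0,1.$$

Then $\theta':=(M',A',b')\in\mathcal U_0$ and $x_{\theta'}(w_i')=x_i'$.

Consider the plane spanned by the two vectors $(H(x_i',w_i'),w_i')$. By the linearity of (6) for $\theta'$, the map $\chi$ sends the part of this plane lying over the cone of $\Lambda_0$ into the flat $\{A'x=b'\}$. We are free to vary this flat slightly among the flats of codimension $m$ through $x_0'$ and $x_1'$. Therefore the image lies in the line through these two points. The planes obtained in this way form an open set.

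Apply Lemma 3.1 with $V=X\times Y$, $W=\mathbb R^{n+1}$ and $\xi=(\chi,1)$, on the cone generated by a small ball about $(H(x_0,w_0),w_0)$. Condition (a) holds because $\chi$ is an open map. Using homogeneity, we obtain an identity

$$\ell(x^*,w)\,\chi(x^*,w)=Cx^*+C'w$$

on a ball which corresponds to an open subset of $O$. Here $\ell$ is linear and may be taken positive on the ball.

For fixed $w$, the map $\chi(\cdot,w)$ is the gradient of the conjugate of $h(\cdot,w)$, and it is a homeomorphism. Since $n\ge2$, Lemma 3.2 (i) gives $\ell(x^*,w)=\langle w,c\rangle$ for some $c\ne0$. It follows that $C$ is symmetric and positive definite. Solving for $x^*$ yields $H(x,w)=\langle w,c\rangle C^{-1}x-C^{-1}C'w$ on an open subset of $O$.

(ii) Outside a meagre set of data, the matrices $T_F(\theta)$ of the countably many models having pieces are pairwise different. If a piece of $F$ meets $\Phi(\{\theta\}\times\Lambda)$, then $\lambda_\theta(w)=T_F(\theta)^Tw$ on an open set. Finitely many proper subspaces cannot cover that set, so $T_F(\theta)$ belongs to every complete system. This proves the bound for a dense set of $\theta\in\mathcal U$. It follows for all $\theta\in\mathcal U$, because meeting a given piece is an open condition. □

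**Theorem 4.2** *Let $f$ be regular, $p\ge2$, $1\le m<n$ and $k\ge1$. Then $\mathcal D_k$ is closed, it contains the open set $\mathcal Q_k$, and $\mathcal D_k\setminus\mathcal Q_k$ is nowhere dense.*

**Proof.** The inclusion follows from (5).

Let $\theta$ be a limit of data in $\mathcal D_k$. By compactness of the Grassmannian, the graph of $\lambda_\theta$ is covered by $k$ subspaces of $Y\times U$ of dimension $p$. Those which are not graphs of linear maps project onto proper subspaces of $Y$. They can be omitted, since $\lambda_\theta$ is continuous. Hence $\theta\in\mathcal D_k$.

It remains to show that every nonempty open $\mathcal U\subseteq\mathcal D_k$ meets $\mathcal Q_k$. Choose $\theta\in\mathcal U$ for which the number of models in Lemma 4.1 (ii) is largest. For all data in an open neighborhood $\mathcal U'\subseteq\mathcal U$ of $\theta$, pieces of these models are still met. By maximality, pieces of no other model are met. By Lemma 4.1 (i), $H$ agrees with one of these models at each point of a dense subset of the open set $\Phi(\mathcal U'\times\Lambda)$. Continuity gives $\theta\in\mathcal Q_k$. □

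**Theorem 4.3 (Attainment theorem)** *Let $f$ be smooth, $p\ge2$ and $1\le m<n$. The following are equivalent:*

(i) *For a residual set of data there is a finite complete system.*

(ii) *For all data there is a single $T$ with $d(T)=P$.*

(iii) *$f(x)=f(0)+Nx+\frac12\langle Qx,x\rangle c$, with $N$ linear, $Q$ symmetric and positive definite, and $c\ne0$.*

*If $p\le n-m+1$, they are also equivalent to:*

(iv) *For a residual set of data there is a finite dual solution.*

**Proof.** Formula (5) and Proposition 2.1 (i) show that (iii) implies (ii). By (3), (ii) implies (i). Under the additional restriction, (i) and (iv) are equivalent by Proposition 2.1.

Assume (i). For data with a finite complete system, the continuous derivative of $\lambda_\theta$ takes finitely many values on a dense subset of the connected set $\Lambda$. So $\lambda_\theta$ is linear. Thus $\mathcal D_1$ is dense, and being closed it equals $\Theta$.

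By Lemma 4.1 (i), the union of the pieces is dense in $X\times\Lambda$. Given two pieces, choose points $(x_0,w_0)$ and $(x_1,w_1)$ in them with $w_0,w_1$ independent. Since $m<n$, there are data with $Ax_i=b$ and $M^Tw_i=-H(x_i,w_i)$ for $i=0,1$. By Lemma 4.1 (ii), both pieces belong to the same model. Hence $H$ is a model everywhere, and

$$h(x,w)=h(0,w)+\big\langle w,\ Nx+\tfrac12\langle Qx,x\rangle c\big\rangle\qquad(w\in\Lambda).$$

These numbers determine $f(x)\in\mathcal C_K$, which proves (iii). □

For the next statement, recall that a semialgebraic map on an open set is analytic on a dense open subset with finitely many components [3].

**Corollary 4.4** *Let $f$ be regular with semialgebraic graph, $p\ge2$ and $1\le m<n$. All data have finite complete systems if and only if there are finitely many quadratic models such that $H$ agrees at each point with one of them.*

**Proof.** Sufficiency follows from (5). Conversely, by Baire's theorem the interiors of the closed sets $\mathcal D_k$ have dense union. By Lemma 4.1 (i), so do the pieces. Each of the finitely many components on which $H$ is analytic therefore contains a piece. So $H$ agrees with one model on that component and on its closure. □

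## 5 Sections and projections

We now drop all smoothness and strict convexity assumptions. For problem (1) put

$$S:=\operatorname{cl}\{(u-Ax,\ y+y')\mid x\in X,\ u\in U,\ y\in f(x),\ y'\in g(u)\}\subseteq U\times Y.$$

Suppose that $E=\{0\}\times Y$ meets $\operatorname{int}S$. Then $P$ corresponds to the section $S\cap E$, by [14, Corollary 6.5.1]. The set $d(T)$ corresponds to $E\cap\operatorname{cl}(S+D)$, where $D=\{(u,-Tu)\mid u\in U\}$. Moving $E$ perturbs the problem. For instance, if $Mx$ is minimized over a convex set subject to $Ax=b$, the flats near $E$ give the constraints $(A+LM)x=b'$ with $L$ small and $b'$ near $b$.

So let $S\ne Z$ be any closed convex subset of $Z=\mathbb R^{m+p}$ with $0\in\operatorname{int}S$, and let $\gamma$ be its gauge. A *normal* is a nonzero outer normal of $S$. If a subspace $D$ is complementary to the direction space of a flat $E$, we call $E\cap\operatorname{cl}(S+D)$ the *projection* along $D$. For a subspace $D$ and a symmetric positive semidefinite matrix $Q$ put

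$$\Sigma(D):=\{z\in\operatorname{bd}S\mid\text{some normal at }z\text{ is orthogonal to }D\},$$
$$\Sigma(Q):=\{z\in\operatorname{bd}S\mid Qz\text{ is a normal at }z\}.$$

The first is the set where $S$ touches its circumscribed cylinder in direction $D$. For $\dim D=m$ we call it a *cylindrical shape*. The second, a *quadric shape*, is the set where $\operatorname{bd}S$ is tangent to a level set of $\langle Qz,z\rangle$.

Both sets are closed. For $\Sigma(Q)$, let $z_j\to z$ with $z_j\in\Sigma(Q)$. A limit $\xi$ of the unit normals $Qz_j/\|Qz_j\|$ lies in the range of $Q$ and satisfies $\langle\xi,z\rangle>0$, so that $Qz\neq0$.

**Lemma 5.1** *Let $E$ be a flat meeting $\operatorname{int}S$.*

(i) *The section $S\cap E$ is the intersection of the projections along $D_1,\dots,D_k$ if and only if $E\cap\operatorname{bd}S\subseteq\bigcup_i\Sigma(D_i)$.*

(ii) *If $E$ is a subspace, then for each $Q$ it has a complement $D$ with $E\cap\Sigma(Q)\subseteq\Sigma(D)$.*

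**Proof.** (i) By separation, a point $z\in E\cap\operatorname{bd}S$ outside all $\Sigma(D_i)$ lies in every $\operatorname{int}S+D_i$. It is thus interior, relative to $E$, to the intersection of the projections, but not to $S\cap E$.

Conversely, assume the covering condition and let $z'\in E\setminus S$. A segment from $E\cap\operatorname{int}S$ to $z'$ crosses the boundary at a point with a normal orthogonal to some $D_i$. This normal strictly separates $z'$ from $\operatorname{cl}(S+D_i)$.

(ii) Since $Q$ is semidefinite, $QE\cap E^\perp=\{0\}$. So $(QE)^\perp$ contains a complement of $E$. □

Let $\mathcal F$ be either the family $\mathcal F_0$ of all $p$-dimensional subspaces, or the family $\mathcal F_1$ of all $p$-dimensional flats meeting $\operatorname{int}S$. A *patch* is a nonempty relatively open subset of $\operatorname{bd}S$. For open $\mathcal U\subseteq\mathcal F$, the set

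$$|\mathcal U|:=\bigcup_{E\in\mathcal U}E\cap\operatorname{bd}S$$

is relatively open in $\operatorname{bd}S$. The flats meeting a given patch form an open set, because $E$ contains interior and exterior points of $S$ near each point of $E\cap\operatorname{bd}S$.

Let $\mathcal N_k$ be the set of $E\in\mathcal F$ for which $E\cap\operatorname{bd}S$ is covered by $k$ cylindrical shapes, whether or not their directions are complementary to $E$. By the preceding remark and compactness of the Grassmannian, $\mathcal N_k$ is closed.

For a patch $O$, let $W(O)$ be the span of its normals. By [14, Theorem 25.6], it is already spanned by the normals at *regular points*, that is, points where $\gamma$ is differentiable. On a small ball about a point of $O$, all subgradients of $\gamma$ lie in $W(O)$. Consequently,

$$\text{within such a ball, }\gamma\text{ and }\partial\gamma\text{ are invariant under translations by }W(O)^\perp.\tag{7}$$

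We call $O$ *pure* if $W(O')=W(O)$ for every patch $O'\subseteq O$. Every patch contains a pure one, as we see by minimizing the dimension. A *cylindrical piece* is a pure patch with $\dim W(O)\le p$. A *quadric piece* is a patch near which $\gamma^2(z)=\langle Qz,z\rangle$, with $Q$ positive semidefinite of rank greater than $p$.

**Lemma 5.2** *Let $\mathcal U\subseteq\mathcal N_k$ be open in $\mathcal F$, and let $O$ be a pure patch with $r:=\dim W(O)>p$.*

(i) *If $\mathcal F=\mathcal F_0$ and $O$ meets $|\mathcal U|$, then $O$ contains a quadric piece.*

(ii) *If $\mathcal F=\mathcal F_1$, then $O$ is not contained in $|\mathcal U|$.*

**Proof.** (i) Let $E\in\mathcal U$ meet $O$. Since $E\cap O$ is covered by finitely many closed shapes, there is a patch $O_1\subseteq O$, from a fixed countable base, such that $\emptyset\ne E\cap O_1\subseteq\Sigma(D)$ for some $m$-dimensional $D$. For fixed $O_1$ this is a closed condition among the flats meeting $O_1$. By Baire's theorem we may shrink $O$ and $\mathcal U$, keeping them nonempty, so that every $E\in\mathcal U$ meets $O$ and $E\cap O$ lies in a single cylindrical shape. The normals at the regular points of $E\cap O$ then span at most $p$ dimensions.

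Let $\mathcal L$ be the nonempty open set of planes which meet $O$ and lie in a member of $\mathcal U$. We claim that, for $\ell\in\mathcal L$, the normals at the regular points of $\ell\cap O$ span at most two dimensions.

Suppose that three of them are independent, where $\ell\subseteq E\in\mathcal U$. Choose $p-2$ points of $E\cap O$ which together with $\ell$ span $E$. By purity and $r>p$, we can successively replace them with arbitrarily close regular points, each having a normal outside the span of the normals chosen before. Together with $\ell$, the new points span a member of $\mathcal U$ with $p+1$ independent normals at regular points. This contradiction proves the claim.

The $r$-dimensional subspaces containing a member of $\mathcal L$ form a nonempty open set. Choose one, $Z'$, complementary to $W(O)^\perp$. Let $z\in O$ lie on a member of $\mathcal L$ inside $Z'$. By (7) we have $\gamma=\gamma\circ\pi$ near $z$, where $\pi$ is the projection onto $Z'$ along $W(O)^\perp$.

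The gradient of $\gamma|_{Z'}$ exists almost everywhere and is continuous on its domain [14, Theorem 25.5]. On the cone generated by a small neighborhood of $z$ in $Z'$, it satisfies condition (a) of Lemma 3.1 by purity, and condition (b) by the claim. Lemma 3.1 makes it parallel to an invertible linear map at the points of differentiability in some ball. By [14, Theorem 25.6] and Euler's identity, $\gamma|_{Z'}$ is then differentiable throughout that ball. Lemma 3.2 (ii) and $\gamma=\gamma\circ\pi$ give a quadric piece of rank $r$ in $O$.

(ii) Suppose that $O\subseteq|\mathcal U|$. Choose $E\in\mathcal U$ meeting $O$, and $o\in E\cap\operatorname{int}S$. Apply (i), with origin $o$, to the flats of $\mathcal U$ through $o$. It gives a patch $O'\subseteq O$ in the zero set of

$$\kappa(z)=\langle Q(z-o),z-o\rangle-1,\qquad\operatorname{rank}Q\ge3.$$

Some member of $\mathcal U$ meets $O'$. After a small translation it also contains a point $o'\in\operatorname{int}S$ with $Q(o'-o)\ne0$. Applying (i) with origin $o'$, we find a quadratic polynomial $\kappa'$ which vanishes on a patch in $O'$ and satisfies $\kappa'(o')=-1$ and $\nabla\kappa'(o')=0$. Since $\kappa$ is irreducible, $\kappa'$ is a nonzero multiple of $\kappa$. This contradicts $\nabla\kappa(o')\ne0$. □

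Let $\mathcal A_k$ be the set of $E\in\mathcal F$ for which $S\cap E$ is an intersection of $k$ projections. These are the problems with a dual solution of at most $k$ multipliers. Let $\mathcal B_k$ be the open set of $E\in\mathcal F$ having an open neighborhood $\mathcal U$ such that $|\mathcal U|$ is covered by $k$ shapes. Both kinds of shapes are allowed for $\mathcal F_0$, and only cylindrical shapes for $\mathcal F_1$. Repetitions are permitted in both definitions.

**Theorem 5.3 (Finite Blaschke–Kakutani theorem)** *Let $p\ge2$, $m\ge1$, and let $S\subsetneq\mathbb R^{m+p}$ be closed and convex with $0\in\operatorname{int}S$. For each of the families $\mathcal F_0,\mathcal F_1$ and every $k\ge1$, the sets $\mathcal A_k$ and $\mathcal B_k$ differ by a nowhere dense set.*

**Proof.** Suppose that $k$ shapes cover $|\mathcal U|$. By Lemma 5.1, $\mathcal A_k$ contains every $E\in\mathcal U$ which is complementary to the directions of the cylindrical ones. These flats form a dense open subset of $\mathcal U$. So $\mathcal B_k\setminus\mathcal A_k$ is nowhere dense.

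Next, $\mathcal A_k\setminus\mathcal B_k$ lies in the closed set $\mathcal N_k\setminus\mathcal B_k$. It suffices to show that every nonempty open $\mathcal U\subseteq\mathcal N_k$ meets $\mathcal B_k$. By Lemma 5.2 we can fix countably many pieces with dense union in $|\mathcal U|$. For $\mathcal F_1$ they are all cylindrical.

*Step 1: general position.* There is a residual set $\mathcal G\subseteq\mathcal U$ of flats $E$, with direction space $E_0$, satisfying the following conditions for all the fixed pieces:

- $E_0+W(O)^\perp=Z$ for each cylindrical piece $O$;
- $\dim QE=p$ for the matrix $Q$ of each quadric piece;
- $W(O)\not\subseteq QE$ for each such $O$ and $Q$;
- $QE\ne Q'E$ for any two such matrices which are not proportional.

Indeed, each condition follows from the nonvanishing of a nonzero polynomial map in a basis $v_1,\dots,v_p$ of $E_0$. This is clear for the first two. For the third take $\xi\wedge Qv_1\wedge\dots\wedge Qv_p$ with $0\ne\xi\in W(O)$. For the fourth take $Q'v_1\wedge Qv_1\wedge\dots\wedge Qv_p$. Neither vanishes identically, because $\operatorname{rank}Q>p$ and because $Q'v_1,Qv_1$ are independent for some $v_1$.

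*Step 2: counting on one flat.* Let $E\in\mathcal G$ and let $\Sigma(D_1),\dots,\Sigma(D_k)$ cover $E\cap\operatorname{bd}S$. If a piece $O$ meets $E$, then some $\Sigma(D_i)$ contains a nonempty relatively open subset of $E\cap O$.

For a quadric piece, this subset spans $E$. Hence $D_i=(QE)^\perp$.

For a cylindrical piece, (7) and $E_0+W(O)^\perp=Z$ show that $\Sigma(D_i)$ contains a patch in $O$. By purity, $D_i\perp W(O)$.

Let $s(E)$ be the number of proportionality classes of matrices belonging to the quadric pieces that meet $E$. By Step 1, these classes use $s(E)$ different subspaces $D_i$, and none of these is orthogonal to $W(O)$ for a cylindrical piece $O$. Thus $s(E)\le k$. For each cylindrical piece meeting $E$, one of the other $k-s(E)$ subspaces is orthogonal to $W(O)$.

*Step 3: fixing the quadrics.* Choose $E\in\mathcal G$ with $s:=s(E)$ maximal. Shrink $\mathcal U$ about $E$ so that all its flats meet pieces of these $s$ classes. No flat of $\mathcal U$ then meets a quadric piece of another class, since a nearby flat of $\mathcal G$ would do so too.

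*Step 4: fixing the cylinders.* For $E\in\mathcal G\cap\mathcal U$, let $\mathcal T(E)$ be the set of $(k-s)$-tuples of $m$-dimensional subspaces with the following property: for each cylindrical piece $O$ meeting $E$, some entry is orthogonal to $W(O)$. By Step 2 this set is nonempty. If subspaces are represented by their orthogonal projectors, it is a real algebraic set, given by the equations

$$\prod_{i=1}^{k-s}\operatorname{tr}\big(\Pi_{D_i}\Pi_{W(O)}\big)=0.$$

By Hilbert's basis theorem we can choose $E$ so that $\mathcal T(E)$ is minimal under inclusion, and finitely many pieces suffice to define it. All flats in an open neighborhood $\mathcal U'\subseteq\mathcal U$ of $E$ meet these pieces. Hence $\mathcal T(E')\subseteq\mathcal T(E)$ for $E'\in\mathcal G\cap\mathcal U'$, and equality follows from minimality.

Fix a tuple in $\mathcal T(E)$. Each cylindrical piece meeting $|\mathcal U'|$ meets a flat of $\mathcal G\cap\mathcal U'$, so it lies in one of the $k-s$ shapes of this tuple. Together with the $s$ quadric shapes, these cover a dense subset of $|\mathcal U'|$. Being closed, they cover $|\mathcal U'|$. Thus $E\in\mathcal B_k$. □

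For strictly convex bodies, the local information can be put together as long as $k\le p$.

**Theorem 5.4** *Let $S\subseteq\mathbb R^{m+p}$ be compact and strictly convex with $0\in\operatorname{int}S$, where $p\ge2$ and $m\ge1$. Let $1\le k\le p$. Every $p$-dimensional central section of $S$ is an intersection of $k$ projections if and only if $\operatorname{bd}S$ is covered by $k$ quadric shapes.*

**Proof.** Sufficiency follows from Lemma 5.1.

Conversely, by (7) there are no cylindrical pieces. By Lemma 5.2, the quadric pieces have dense union in $\operatorname{bd}S$. Color each piece by the proportionality class of its matrix. This gives countably many disjoint open color classes. By Steps 1 and 2 above, each subspace in a dense subset of $\mathcal F_0$ meets at most $k$ colors. By openness, this holds for every member of $\mathcal F_0$. It suffices to show that there are at most $k$ colors in all.

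Suppose there are more. If $k<p$, a member of $\mathcal F_0$ through $k+1$ points of different colors gives a contradiction. So let $k=p$. Then no plane meets three colors, since we could add $p-2$ points of further colors.

Take a plane $\ell$ meeting colors 1 and 2. All nearby planes meet them too, so a neighborhood of $\ell\cap\operatorname{bd}S$ contains no other color. This curve is connected and lies in the union of the closures of the two colors. Hence it contains a point $z$ in both closures.

Take a plane through $z$ meeting color 3. On it choose a boundary point $z'$, independent of $z$, in the neighborhood just described. Move $z'$ slightly to a colored point, necessarily of color 1 or 2. Then move $z$ slightly to a point of the other of these two colors. The plane spanned by the new points meets three colors, a contradiction. □

For semialgebraic sets there is a global description with no restriction on $k$.

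**Corollary 5.5** *Let $S\subsetneq Z$ be closed, convex and semialgebraic, with $0\in\operatorname{int}S$ and $\dim Z\ge3$. Every central section of $S$, of any dimension, is an intersection of finitely many projections if and only if $\operatorname{bd}S$ is covered by finitely many sets $\Sigma(Q)$ and $\Sigma(D)$ with $\operatorname{codim}D=2$.*

**Proof.** For necessity take $p=2$ and $\mathcal F=\mathcal F_0$. By Baire's theorem the interiors of the sets $\mathcal N_k$ have dense union. By Lemma 5.2, the pieces have dense union in $\operatorname{bd}S$. The gauge is analytic on a dense open subset of $\{\gamma>0\}$ with finitely many components. By the identity theorem, on each component either $\gamma^2$ is a quadratic form or $\nabla\gamma$ lies in a fixed plane. Taking closures gives the covering.

Conversely, let $E$ be a subspace. Lemma 5.1 (ii) deals with each $\Sigma(Q)$. If $D+E=Z$, then $D$ contains a complement of $E$, which deals with $\Sigma(D)$. Otherwise the restrictions to $E$ of the vectors in $D^\perp$ lie on a line. Then $E\cap\Sigma(D)$ lies in at most two supporting hyperplanes $\{\langle\xi,\cdot\rangle=1\}$ of $S$ with $\xi\notin E^\perp$. For each of them choose a complement of $E$ inside $\xi^\perp$. Lemma 5.1 (i) completes the proof. □

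## 6 Some examples

**Example 6.1** Let $n\ge2$, $1\le m<n$ and

$$f(x)=\big(\tfrac12\langle Q_1x,x\rangle,\ \tfrac12\langle Q_2x,x\rangle\big)+\mathbb R^2_+,$$

with symmetric positive definite $Q_1,Q_2$. This function is smooth, and $H(x,w)=(w_1Q_1+w_2Q_2)x$. If the two matrices are proportional, one multiplier suffices for all data. Otherwise there is no piece, so every $\mathcal Q_k$ is empty. By Theorem 4.2 and Proposition 2.1, the data having any finite dual solution then form a meagre set.

**Example 6.2** Let $f(x)=(\|x\|^2+\|x\|^4)\,c+K$ with $0\neq c\in K$. This function is smooth, but not of the form in Theorem 4.3 (iii). For $M=0$, the multiplier $\lambda_\theta(w)$ is $\langle w,c\rangle$ times a fixed vector, so a single matrix attains the dual value. Hence the linear perturbations of the objective cannot be omitted from the theorem. If we allow $m=n$, then $x=A^{-1}b$, and (2) gives a linear $\lambda_\theta$ for every $M$. So the hypothesis $m<n$ is needed too.

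**Example 6.3** We show that Theorem 5.4 fails for $k=p+1$, and that the exceptional set in Theorem 5.3 cannot be dropped.

Put $t_j:=2^{-j}$ and $e(t):=(1,t,\dots,t^p,0,\dots,0)\in Z$. For small $\eta>0$, any $p+1$ vectors $z_j$ with distinct indices and

$$\|z_j-e(t_j)\|\le\eta\,(t_j/2)^p\tag{8}$$

are independent. To see this, expand the determinant of their first $p+1$ coordinates in the errors $z_j-e(t_j)$. The leading term is a Vandermonde determinant $\Delta$. A term with errors in a nonempty index set $I$ is bounded by

$$C_p\,|\Delta'|\prod_{j\in I}\eta\,(t_j/2)^p,$$

where $\Delta'$ is the Vandermonde determinant of the remaining nodes. This is because every maximal minor of the remaining vectors is $\Delta'$ times a polynomial in these nodes. Since $|t_i-t_j|\ge t_j/2$ for $i\ne j$, the bound is at most $C_p\eta|\Delta|$. The assertion follows for small $\eta$.

Let $e_j:=e(t_j)/\|e(t_j)\|$ and define

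$$q_j(z):=\tfrac12\|z\|^2+\big(\tfrac12+\varepsilon_j\big)\langle e_j,z\rangle^2,\qquad \gamma^2(z):=\max\Big\{\|z\|^2,\ \sup_{j\ge1}q_j(z)\Big\}.$$

Here $\varepsilon_j\in(0,1)$ is so small that each point of the cone $C_j:=\{z\neq0\mid q_j(z)\ge\|z\|^2\}$ is a multiple of a vector satisfying (8). The body $S=\{\gamma\le1\}$ is strictly convex, since $\gamma^2-\frac12\|\cdot\|^2$ is convex.

The cones $C_j$ are disjoint, and each $p$-dimensional subspace meets at most $p$ of them. The boundary of its section is thus covered by the quadric shapes of $\|\cdot\|^2$ and of at most $p$ forms $q_j$. By Lemma 5.1, every $p$-dimensional central section is an intersection of $p+1$ projections.

On the other hand, every neighborhood of the boundary point in direction $e(0)$ contains quadric pieces of infinitely many nonproportional positive definite forms. Finitely many shapes cannot cover such a neighborhood. So $\mathcal A_{p+1}=\mathcal F_0$, while a subspace containing $e(0)$ belongs to no $\mathcal B_k$.
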